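\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\abn}[1]{\bigl\|\,|#1|\,\bigr\|}

\title{Community Detection with Many Subsampled Semidefinite Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The two communities of a balanced stochastic block model can be recovered from a semidefinite program on one random sample containing a constant fraction of the vertices. We ask how small the samples can be if there are many of them and their solutions must agree on overlaps, and we find the sharp trade-off. Let $\theta=(p-q)/(p+q)$, where $p$ and $q$ are the edge probabilities. Everywhere above the information-theoretic threshold, the number of samples of rate $\gamma=(\log n)^{-s}$ needed for an exact relaxation is $(1/\gamma)^{\theta^{-(1+o(1))s}}$ as $s\to\infty$. In particular, polynomially many uniform samples must have size $n^{1-o(1)}$. Polynomially many samples drawn by random walks suffice at size $\theta^{-(1+o(1))\log n/\log\log n}=n^{o(1)}$, and no family of smaller sets does.
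\end{abstract}

\section{Introduction}\label{sec1}

Community detection is the task of splitting a network into groups that are better connected internally than to each other. Semidefinite relaxations are among the best understood methods for it. Their cost comes from one large positivity constraint, and it is natural to ask how much of that constraint is needed.

We work with the stochastic block model $G\sim\mathcal G(n;p,q)$. The vertex set $V$ is split at random into two communities of size $n/2$, encoded by $x\in\{\pm1\}^n$. Pairs of vertices are joined independently, with probability $p=\alpha\frac{\log n}{n}$ inside a community and $q=\beta\frac{\log n}{n}$ across, where $\alpha>\beta>0$ are fixed. Let $A$ be the adjacency matrix, $\J$ the all-ones matrix and $\ip{B}{X}=\Tr(BX)$. The Lagrangian relaxation of maximum likelihood \cite{HWX} is
\begin{equation}\label{full}
\begin{aligned}
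\max_{X}\quad & \ip{A-\lambda\J}{X}\\
\textrm{s.t.}\quad & X_{uu}=1,\quad X\succeq0,
\end{aligned}
\end{equation}
with $\lambda=(p-q)/(\log p-\log q)$. We call a relaxation \emph{exact} if $xx^T$ is its unique optimal solution.

\begin{theorem}[Recovery threshold \cite{ABH,MNS,B,HWX}]\label{known}
Let $G\sim\mathcal G(n;p,q)$.
\begin{itemize}
\item (I) If $\sqrt\alpha-\sqrt\beta<\sqrt2$, no estimator finds the communities with high probability.
\item (II) If $\sqrt\alpha-\sqrt\beta>\sqrt2$, the program \eqref{full} is exact with high probability.
\end{itemize}
\end{theorem}

Mixon and Xie \cite{MX} proposed to keep each vertex with probability $\gamma$, solve the relaxation on this \emph{sketch}, and label the other vertices by a majority vote. Abdalla and Bandeira \cite{AB} proved that this succeeds when $\gamma>2/(\sqrt\alpha-\sqrt\beta)^2$. The semidefinite block then still has linear size. We ask whether many small sketches can replace one large sketch, if their solutions are required to agree wherever they overlap. The procedure has two parameters, $\gamma$ and $M$.
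\begin{itemize}
\item (Step 1) Draw independent sketches $V_1,\dots,V_M$, each containing every vertex independently with probability $\gamma$.
\item (Step 2) Writing $X_U$ for the principal submatrix on $U$, solve over symmetric matrices
\begin{equation}\label{coupled}
\begin{aligned}
\max_{X}\quad & \ip{A-\lambda\J}{X}\\
\textrm{s.t.}\quad & X_{uu}=1,\quad |X_{uv}|\le1,\\
& X_{V_i}\succeq0\quad(i=1,\dots,M).
\end{aligned}
\end{equation}
\item (Step 3) If the solution has rank one, read the communities from it.
\end{itemize}

The answer is expressed in terms of
\[
\theta=\frac{\alpha-\beta}{\alpha+\beta},\qquad \ell=\frac{\log n}{\log\log n},\qquad \gamma=(\log n)^{-s}.
\]
For $s>1$, almost every vertex of a sketch is isolated in the subgraph it induces. Nevertheless, enough sketches make \eqref{coupled} exact in the whole range $\sqrt\alpha-\sqrt\beta>\sqrt2$. Our main result (Theorem \ref{main}) shows that the critical number is
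\[
M=(1/\gamma)^{\theta^{-(1+o(1))s}}\qquad(s\to\infty,\ s\le\ell).
\]
In particular, for $M=n^a$ with any fixed $a>0$, the critical sampling rate is
\[
\gamma=\exp\left(-(1+o(1))\frac{(\log\log n)^2}{\log(1/\theta)}\right).
\]
We also determine the smallest possible sketches when they may depend on the graph (Theorem \ref{size}). Their size is $\theta^{-(1+o(1))\ell}=n^{o(1)}$, and it is attained by $O(n^4)$ sketches drawn with random walks. These results concern exactness and the size of the blocks. The program \eqref{coupled} has order $n^2$ variables, so we do not claim that it is faster than the method of \cite{MX,AB}. Our lower bounds do not rule out rounding an inexact solution.

Blekherman, Dey, Molinaro and Sun \cite{BDMS} bounded the worst-case Frobenius distance to the semidefinite cone when only $k\times k$ principal submatrices are constrained, also for a random selection of them. We use their devices of averaging submatrices and sparsifying test vectors. O'Donnell and Schramm \cite{OS} showed that all constraints of order $k=\exp(O(\log n/\log d))$ together certify that a random graph of degree $d$ has maximum cut close to half of its edges. We borrow their idea of testing positivity on many random walks from a common root. The opposite idea, to let correlations decay with distance and exploit local sparsity, appears in the integrality gaps of Charikar, Makarychev and Makarychev \cite{CMM}. These works approximate optimal values. For exact recovery, Del Pia, Khajavirad and Kunisky \cite{DKK} proved that the metric linear program, whose constraints involve three vertices, fails in our regime. To our knowledge, the trade-off between $M$ and $\gamma$ and the sharp size of the blocks are new.

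Throughout, $d=n(p+q)/2$, $\|\cdot\|$ is the Euclidean or operator norm, and $|B|$ is the entrywise absolute value of $B$. A symmetric matrix is \emph{$k$-positive} if all its principal submatrices of order at most $k$ are positive semidefinite. The constants $C,c>0$ may change from line to line. They depend only on $\alpha,\beta$ and the fixed parameters $\varepsilon,\rho,\Lambda$ below. By Chernoff's inequality, with high probability all degrees are at most $C\log n$, the graph has $(1+o(1))nd/2$ edges, and
\begin{equation}\label{planted}
\ip{A-\lambda\J}{xx^T}=(\theta+o(1))\,nd.
\end{equation}

\section{A Lower Bound}\label{sec2}

In this section we build a competitor to $xx^T$. Its entries decay like $\rho^{\,\mathrm{dist}(u,v)}$ and vanish beyond distance $L$. It beats \eqref{planted} when $\rho>\theta$, and about $\rho^{-L}$ vertices are needed to see that it is not positive semidefinite.

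Let $A^{(j)}_{uv}$ count the walks of length $j$ from $u$ to $v$ that are non-backtracking, that is, never immediately reverse an edge. Set
\[
F=\sum_{j=0}^L\rho^jA^{(j)},\qquad W_0=\{u:F_{uu}\ne1\}.
\]
For $W\supseteq W_0$, let $X^W$ agree with $F$ on $(V\setminus W)^2$ and with the identity elsewhere.

\begin{proposition}\label{fooling}
Fix $\varepsilon,\rho\in(0,1)$. There is $c_0>0$ with the following property. If $2\le L\le(1-\varepsilon)\ell$ and $2\le k\le c_0\rho^{-L}L^{-11}$, then with high probability $|W_0|=o(n)$ and, for every $W\supseteq W_0$, the matrix $X^W$ is $k$-positive, has entries in $[0,1]$, and satisfies
\[
\ip{A-\lambda\J}{X^W}\ge\bigl(\rho-o(1)-C|W|/n\bigr)nd.
\]
\end{proposition}

For $U\subseteq V$, let $H(U)$ be the subgraph formed by $U$ and all non-backtracking walks of length at most $L$ with both ends in $U$. The point of the next lemma is that its size is linear in $|U|$, although there are quadratically many pairs to connect.

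\begin{lemma}\label{sparse}
Let $2\le L\le(1-\varepsilon)\ell$. With high probability:
\begin{itemize}
\item[(a)] $H(U)$ has at most $4|U|L/\varepsilon$ edges whenever $|U|\le n^{\varepsilon/12}$;
\item[(b)] $A^{(L)}_{uv}\le CL^{10}$ for all $u,v$.
\end{itemize}
\end{lemma}

\begin{proof}
We first show that, with high probability, every subgraph $H$ with at most $n^{\varepsilon/6}$ vertices satisfies
\begin{equation}\label{excess}
|E(H)|-|V(H)|\le\frac{|V(H)|}{(1-\varepsilon/2)\ell}.
\end{equation}
A counterexample has $a\le n^{\varepsilon/6}$ vertices and $a+t$ edges, with $t\ge1$ and $a<(1-\varepsilon/2)\ell t$. The expected number of such subgraphs is at most
\[
\Bigl(\frac{en}{a}\Bigr)^a\Bigl(\frac{eap}{2}\Bigr)^{a+t}
=\Bigl(\frac{e^2np}{2}\Bigr)^a\Bigl(\frac{eap}{2}\Bigr)^{t}\le n^{-(\varepsilon/3-o(1))t}.
\]
The sum over $t\ge 1$ and $a\le\ell t$ is $o(1)$, which proves \eqref{excess}.

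For (a), start from $U$ with no edges. Suppose that one of the walks defining $H(U)$ leaves the current graph. Follow it from its first new edge until it reaches a vertex of the current graph or repeats a vertex, and add this stretch. Since the walk does not backtrack, we add one more edge than vertices, and at most $L$ edges. After $t$ steps, $|E|-|V|=t-|U|$ and $|V|\le|U|+tL$. For $t\le4|U|/\varepsilon+1$ we may apply \eqref{excess}, and get
\[
t-|U|\le|U|+\frac{1-\varepsilon}{1-\varepsilon/2}\,t\le|U|+(1-\varepsilon/2)t .
\]
Hence the process stops after at most $4|U|/\varepsilon$ steps.

For (b), note that a ball of radius $\ell/10$ contains at most one cycle. Otherwise two edges outside a breadth-first tree, with their paths to the centre, would contradict \eqref{excess}. In a graph with at most one cycle, a non-backtracking walk with given ends and length is determined by its direction along the cycle. So at most two such walks of a given length at most $\ell/10$ join two given vertices of $G$. A walk counted by $A^{(L)}_{uv}$ splits into at most $11$ pieces of prescribed lengths at most $\ell/10$. The junctions lie in $H(\{u,v\})$, which has at most $2+8L/\varepsilon$ vertices by (a). Thus $A^{(L)}_{uv}\le2^{11}(2+8L/\varepsilon)^{10}$.
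\end{proof}

\begin{proof}[Proof of Proposition \ref{fooling}]
Let $|U|\le k$ and $H=H(U)$. Since $k=n^{o(1)}$, Lemma \ref{sparse} applies. Write $A_H^{(j)}$ for the walk matrices of $H$, $D_H$ for its degree matrix, and $F_H(t)=\sum_{j\le L}t^jA_H^{(j)}$. Then $F_U$ is a principal submatrix of $F_H(\rho)$. The standard recurrences
\[
A_H^2=A_H^{(2)}+D_H,\qquad A_HA_H^{(j)}=A_H^{(j+1)}+(D_H-I)A_H^{(j-1)}\quad(j\ge2)
\]
give a truncated form of the Ihara--Bass relation:
\[
\bigl(I-tA_H+t^2(D_H-I)\bigr)F_H(t)=(1-t^2)I-t^{L+1}A_H^{(L+1)}+t^{L+2}(D_H-I)A_H^{(L)}.
\]
Both $A_H^{(L+1)}$ and $(D_H-I)A_H^{(L)}$ have nonnegative entries. In both, the sum of column $v$ counts the non-backtracking walks of length $L+1$ from $v$ in $H$. This number is at most
\[
2|E(H)|\max_uA^{(L)}_{uv}\le CkL^{11}.
\]
If $c_0$ is small, the right side of the relation is therefore strictly diagonally dominant by columns for all $t\in[0,\rho]$. So the symmetric matrix $F_H(t)$ is nonsingular on this interval. As $F_H(0)=I$, continuity gives $F_H(\rho)\succ0$. Hence $F$ and $X^W$ are $k$-positive. The entries of $X^W$ are nonnegative and its diagonal is $1$, so its entries lie in $[0,1]$.

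If $u\in W_0$, a closed non-backtracking walk of length at most $L$ starts at $u$. Stopping it at its first repeated vertex gives
\[
\mathbb P(u\in W_0)\le\sum_{i\le L}i\,n^{i-1}p^i\le n^{-\varepsilon+o(1)}.
\]
So $|W_0|=o(n)$ with high probability. Finally, $X^W_{uv}\ge\rho$ on every edge that avoids $W$, while $\lambda\ip{\J}{X^W}\le\lambda n(C\log n)^L=o(n)$.
\end{proof}

\section{Exact Recovery from Local Constraints}\label{sec3}

Assume in this section that $\sqrt\alpha-\sqrt\beta>\sqrt2$. Let $m_u=x_u(Ax)_u$ be the margin by which $u$ agrees with its neighbours, and let $D=\mathrm{diag}(m_u)$. The margins are positive with high probability (Lemma \ref{graph}), so we can define
\[
N=D^{-1/2}(A-\lambda\J)D^{-1/2}.
\]
The usual dual certificate for \eqref{full} says that $I-N\succeq0$. This is not enough for us, because a feasible point of \eqref{coupled} need not be positive semidefinite. We will write $I-N$ as a sum of squares of the matrices in
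\[
\mathcal B_h=\{I-N\}\cup\{N^j-N^{j+2}:0\le j\le h-2\},
\]
plus a remainder. Let $Q$ be $N$ with its two largest eigenvalues replaced by zero.

\begin{proposition}\label{criterion}
There is a constant $h_0$ such that the following holds with high probability. To every $3$-positive $X\ne xx^T$ with unit diagonal we can associate a vertex $v_*$ and a $2$-positive matrix $Y$ such that row $v_*$ of $Y$ vanishes, $\Tr Y>0$, and
\[
Y_U\succeq0\quad\text{whenever }v_*\in U\text{ and }X_U\succeq0 .
\]
Moreover, $\ip{A-\lambda\J}{X}<\ip{A-\lambda\J}{xx^T}$ provided that, for some $h\ge h_0$,
\begin{align}
\ip{B^2}{Y}&\ge-\frac{\Tr Y}{10h^2}\quad\text{for all }B\in\mathcal B_h,\label{c1}\\
\ip{Q^{2h}}{Y}&\le\frac{\Tr Y}{4}.\label{c2}
\end{align}
\end{proposition}

We need two lemmas. The first shows that the powers of $N$, which are bounded in norm, grow like $\theta^{-j}$ in absolute value, even though some margins are far below their mean. Let $K=D^{-1/2}AD^{-1/2}$ and let $P$ be the transition matrix of the simple random walk on $G$. We write $K^j_{uv}$ for $(K^j)_{uv}$ and put $0/0=0$.

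\begin{lemma}\label{graph}
Fix $\Lambda>1/\theta$. With high probability:
\begin{itemize}
\item[(a)] $c\log n\le m_u\le\deg(u)\le C\log n$ for all $u$.
\item[(b)] $N=\varphi\varphi^T+\tau\psi\psi^T+Q$, where $\varphi,\psi$ are orthonormal eigenvectors, $\varphi$ is proportional to $D^{1/2}x$, $0\le\tau\le1-c$, and $\|Q\|\le C/\sqrt{\log n}$.
\item[(c)] For all $j\ge0$ and all $u,v$,
\[
|N^j_{uv}|\le K^j_{uv}+\frac{Cj\Lambda^j}{n},\qquad K^j_{uv}\le C^{j+1}P^j_{uv},\qquad\sum_{u}\frac{(K^j_{uv})^2}{P^j_{uv}}\le C\Lambda^{2j},
\]
and $\abn{N^j}\le C(j+1)\Lambda^j$.
\end{itemize}
\end{lemma}

\begin{proof}
The margin $m_u$ is a difference of independent $\mathrm{Binom}(n/2-1,p)$ and $\mathrm{Binom}(n/2,q)$ variables. For $e^t=\sqrt{\alpha/\beta}$ we have $\mathbb Ee^{-tm_u}\le n^{-(\sqrt\alpha-\sqrt\beta)^2/2+o(1)}$. Markov's inequality and a union bound give (a).

Fix a small $\eta>0$. Call $u$ \emph{atypical} if $|m_u-\theta d|>\eta d$ or $|\deg(u)-d|>\eta d$. This has probability at most $n^{-c_\eta}$ for some $c_\eta>0$, so with high probability there are $o(n)$ atypical vertices. We claim that each vertex also has a bounded number of atypical neighbours. Fix $t$ and distinct vertices $v,u_1,\dots,u_t$. If $u_i$ is atypical, its number of neighbours outside this set, in one of the two communities, deviates from its mean by at least $\eta d/4$. These $t$ events have probability at most $n^{-c'_\eta}$ each. They are independent of each other and of the edges $vu_i$. So some vertex has $t$ atypical neighbours with probability at most $n(\alpha\log n)^tn^{-tc'_\eta}$, which is $o(1)$ for a large constant $t$.

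For (b), we use that $\|A-\mathbb EA\|\le C\sqrt{\log n}$ with high probability when the edges are independent and have probabilities $O(\log n/n)$ \cite[Theorem 5.2]{LR}. Given $x$, we have $\mathbb EA=\frac{p-q}2xx^T+\frac{p+q}2\J-pI$. Hence $N$ is within $C/\sqrt{\log n}$ in norm of $g_1g_1^T+g_2g_2^T$, where
\[
g_1=\sqrt{\tfrac{p-q}{2}}\,D^{-1/2}x,\qquad g_2=\sqrt{\tfrac{p+q}{2}-\lambda}\,D^{-1/2}\mathbf 1 .
\]
The logarithmic mean $\lambda$ lies strictly between $q$ and $(p+q)/2$, so $\tau_0=(p+q-2\lambda)/(p-q)$ is a constant in $(0,1)$. Since $\eta$ is arbitrary, (a) and the count of atypical vertices show that $g_1$ and $g_2$ are within $o(1)$ of the orthogonal vectors $x/\sqrt n$ and $\sqrt{\tau_0/n}\,\mathbf1$. By Weyl's inequality, $N$ has eigenvalues $1+o(1)$ and $\tau_0+o(1)$, and all the others are $O(1/\sqrt{\log n})$. Finally, $Ax=Dx$ and $\J x=0$ give $ND^{1/2}x=D^{1/2}x$. So the largest eigenvalue is exactly $1$.

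For (c), put $w(u)=\deg(u)/m_u\in[1,C]$. For small $\eta$, the claim on atypical neighbours gives $\sum_vP_{uv}w(v)^2\le\Lambda^2$ for every $u$. Let $u_0=u,u_1,u_2,\dots$ be a simple random walk and $\Pi=w(u_1)\cdots w(u_j)$. The Markov property gives $\mathbb E\Pi^2\le\Lambda^{2j}$. Since $D^{-1}A=\mathrm{diag}(w)P$,
\[
K^j_{uv}=\sqrt{\frac{m_u}{m_v}}\,\frac{w(u)}{w(v)}\,\mathbb E[\Pi;\,u_j=v]\le C\,\mathbb E[\Pi;\,u_j=v].
\]
Thus $K^j_{uv}\le C^{j+1}P^j_{uv}$, and the row sums of $K^j$ are at most $C\Lambda^j$. By Cauchy--Schwarz, $(K^j_{uv})^2/P^j_{uv}\le C\,\mathbb E[\Pi^2;u_j=v]$, whose sum over $v$ is at most $C\Lambda^{2j}$. The same holds for the sum over $u$, because $K$ is symmetric and $P^j_{uv}\ge cP^j_{vu}$.

Next, $N=K-zz^T$ with $z=\sqrt\lambda D^{-1/2}\mathbf 1$, so
\begin{equation}\label{telescope}
N^j=K^j-\sum_{i<j}(K^iz)(N^{j-1-i}z)^T.
\end{equation}
We have $\|z\|_\infty\le C/\sqrt n$, and hence $\|K^iz\|_\infty\le C\Lambda^i/\sqrt n$. Apply \eqref{telescope} to $z$ and use $|z^TN^iz|\le\|z\|^2\le C$. This gives $\|N^jz\|_\infty\le C\Lambda^j/\sqrt n$. Inserting both bounds in \eqref{telescope} proves the estimate for $|N^j_{uv}|$. The norm of the symmetric matrix $|N^j|$ is at most its largest row sum, which proves the last assertion.
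\end{proof}

For a $2$-positive $Y$ we write $y_v=\sqrt{Y_{vv}}$. Then $|Y_{uv}|\le y_uy_v$ and $\|y\|^2=\Tr Y$, so for every symmetric $B$,
\begin{equation}\label{two}
|\ip BY|\le y^T|B|y\le\abn B\,\Tr Y\le\|B\|_F\Tr Y .
\end{equation}
The second lemma is an instance of Maurey's empirical method \cite{P}.

\begin{lemma}\label{maurey}
If $Y$ is $k$-positive with $k\ge2$ and $B$ is symmetric, then
\[
\ip{B^2}{Y}\ge-\frac{\abn B^2}{k-1}\Tr Y .
\]
\end{lemma}

\begin{proof}
Let $a$ be a row of $B$ and $\omega=\sum_v|a_v|y_v$. We show that $a^TYa\ge-\omega^2/(k-1)$, which is clear if $\omega=0$. Otherwise let $\xi_1,\dots,\xi_k$ be independent vectors, equal to $\omega\,\mathrm{sign}(a_v)e_v/y_v$ with probability $|a_v|y_v/\omega$. Their sum $\xi$ has at most $k$ nonzero entries, and the rows of $Y$ with $y_v=0$ vanish. Hence
\[
0\le\mathbb E\,\xi^TY\xi=k\omega^2+k(k-1)\,a^TYa .
\]
Summing over the rows gives $\ip{B^2}Y\ge-\bigl\||B|y\bigr\|^2/(k-1)$.
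\end{proof}

\begin{proof}[Proof of Proposition \ref{criterion}]
For a vertex $v_*$, let $T$ be the matrix whose row $u$ is $e_u-x_ux_{v_*}e_{v_*}$, and put
\[
Y=D^{1/2}TXT^TD^{1/2}.
\]
Row $v_*$ of $Y$ vanishes, and $Y_U$ is positive semidefinite whenever $X_{U\cup\{v_*\}}$ is. In particular $Y$ is $2$-positive. If $Z$ is symmetric and $Zx=0$, then $T^TZT=Z$. Taking $Z=D-A+\lambda\J$ gives
\begin{equation}\label{gap}
\ip{I-N}{Y}=\ip{D-A+\lambda\J}{X}=\ip{A-\lambda\J}{xx^T-X}.
\end{equation}
Now let $m=\sum_um_u$ and $f_{uv}=1-x_ux_vX_{uv}\ge0$. Taking $Z=D-Dxx^TD/m$ gives
\[
\sigma:=\ip{I-\varphi\varphi^T}{Y}=\frac1m\sum_{u,v}m_um_vf_{uv}>0,
\]
which does not depend on $v_*$. On the other hand, $\Tr Y=2\sum_um_uf_{uv_*}$, whose average over $v_*$ with weights $m_{v_*}/m$ is $2\sigma$. We choose $v_*$ with $\Tr Y\le2\sigma$. Then $\Tr Y>0$, since otherwise $Y=0$ and $\sigma=0$.

For $h\ge2$ we have the polynomial identity
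\[
1-t=\frac12(1-t)^2+\frac12\sum_{j=0}^{h-2}\Bigl(1-\frac{j+1}{h}\Bigr)(t^j-t^{j+2})^2+\frac{1-t^{2h}}{2h}.
\]
Indeed, subtracting the first and last terms from the left side leaves
\[
\frac{1-t^2}{2h}\sum_{i<h}(1-t^{2i})=\frac{(1-t^2)^2}{2h}\sum_{j=0}^{h-2}(h-1-j)t^{2j}.
\]
Substitute $t=N$ and pair with $Y$. There are $h$ squares, with weights in $[0,1/2]$. Also, by \eqref{two} and \eqref{c2},
\[
\ip{I-N^{2h}}{Y}=\sigma-\tau^{2h}\psi^TY\psi-\ip{Q^{2h}}{Y}\ge\Bigl(\frac14-\tau^{2h}\Bigr)\Tr Y.
\]
Together with \eqref{c1}, this yields
\[
\ip{I-N}{Y}\ge\frac{\Tr Y}{2h}\Bigl(\frac14-\tau^{2h}-\frac1{10}\Bigr).
\]
This is positive for $h\ge h_0$, and \eqref{gap} completes the proof.
\end{proof}

\section{Main theorems}\label{sec4}

We now apply Sections \ref{sec2} and \ref{sec3}, first to uniform sketches.

\begin{theorem}[Main result]\label{main}
Fix $\alpha>\beta>0$ and $\varepsilon\in(0,1)$. There are constants $s_0,c>0$ such that the following holds for $G\sim\mathcal G(n;p,q)$ and any $s=s(n)\in[s_0,\ell]$. Let $V_1,\dots,V_M$ be drawn as in Step 1, independently of $G$, with $\gamma=(\log n)^{-s}$.
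\begin{itemize}
\item (I) If $M\le(1/\gamma)^{\theta^{-(1-\varepsilon)s}}$, then with high probability \eqref{coupled} is not exact. Its optimal value is at least $1+c$ times the value of $xx^T$.
\item (II) If $M\ge(1/\gamma)^{\theta^{-(1+\varepsilon)s}}$ and $\sqrt\alpha-\sqrt\beta>\sqrt2$, then with high probability \eqref{coupled} is exact.
\end{itemize}
In particular, let $\sqrt\alpha-\sqrt\beta>\sqrt2$, $M=\lceil n^a\rceil$ and $\gamma=\exp(-\kappa(\log\log n)^2)$, with $a,\kappa>0$ fixed. With high probability, \eqref{coupled} is exact if $\kappa\log(1/\theta)<1$ and is not exact if $\kappa\log(1/\theta)>1$.
\end{theorem}

\begin{proof}
The last assertion follows from (I) and (II), since in that case
\[
\theta^{-s}=(\log n)^{\kappa\log(1/\theta)}\quad\text{and}\quad\frac{\log M}{\log(1/\gamma)}=(\log n)^{1-o(1)}.
\]

\smallskip
\emph{Part (I).} Put
\[
r=\theta^{-(1-\varepsilon)s},\qquad k=\lceil8r/\varepsilon\rceil,\qquad L=\lfloor(1-\varepsilon/2)s\rfloor,
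\]
and fix $\rho>\theta$ with $\rho^{1-\varepsilon/2}<\theta^{1-\varepsilon}$. If $s_0$ is large, Proposition \ref{fooling} applies with $\varepsilon/2$ in place of $\varepsilon$.

Let $G^L$ join the vertices at distance at most $L$ in $G$. Its maximum degree $\Delta$ is at most $(C\log n)^L$, so $e\Delta\gamma\le\gamma^{\varepsilon/4}$ for large $n$. Let $W_1$ be the union of all connected $k$-vertex sets of $G^L$ that lie inside some sketch. A vertex belongs to at most $(e\Delta)^k$ connected sets of size $k$. Hence, given $G$,
\[
\mathbb P(v\in W_1)\le M(e\Delta\gamma)^k\le\gamma^{-r}\gamma^{2r}=o(1).
\]
So $W=W_0\cup W_1$ has $o(n)$ vertices with high probability.

For each $i$, the components of $G^L$ restricted to $V_i\setminus W$ have fewer than $k$ vertices. The matrix $X^W$ vanishes between different components, and off the diagonal in the rows of $W$. Thus $(X^W)_{V_i}$ is block diagonal with blocks of order less than $k$, and so it is positive semidefinite. Therefore $X^W$ is feasible, with value at least $(\rho-o(1))nd$. Comparing with \eqref{planted} proves (I).

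\smallskip
\emph{Part (II).} Put
\[
r=\theta^{-(1+\varepsilon)s},\qquad k=\lfloor r/2\rfloor,\qquad h=\lceil(1+\varepsilon/2)s/2\rceil,\qquad\delta=M^{-1/8},
\]
and fix $\Lambda>1/\theta$ with $\Lambda^{1+\varepsilon/2}<\theta^{-(1+\varepsilon)}$. By taking $s_0$ large we make $h\ge h_0$, $r\ge16$, and $h^4\Lambda^{2h}/r$ as small as we wish. Note that $M\ge(\log n)^r$.

The number of sketches containing a given set $U$ with $|U|\le k$ is binomial, with mean $M\gamma^{|U|}\ge\sqrt M$. By Chernoff's inequality, except with probability $2n^k\exp(-M^{1/4}/3)=o(1)$, all these numbers have the form
\begin{equation}\label{count}
(1+\delta_U)M\gamma^{|U|}\qquad\text{with }|\delta_U|\le\delta .
\end{equation}
In particular, every feasible $X$ is $k$-positive. Let $X\ne xx^T$ be feasible, and take $v_*$ and $Y$ from Proposition \ref{criterion}. Then $Y$ is $(k-1)$-positive. Since $\abn B\le Ch\Lambda^h$ for $B\in\mathcal B_h$, Lemma \ref{maurey} gives \eqref{c1}.

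It remains to prove \eqref{c2}, and here we use the sketches in full. Let $R=Q^{2h}=N^{2h}-\varphi\varphi^T-\tau^{2h}\psi\psi^T$. By Lemma \ref{graph}, $\abn R\le Ch\Lambda^{2h}+2\le r$. Moreover,
\begin{equation}\label{small}
\frac{\|R\|^2}{\gamma}\le\bigl(C(\log n)^{-\varepsilon/2}\bigr)^s=o(1),\qquad\delta r^2\le r^2(\log n)^{-r/8}=o(1).
\end{equation}
We average over the sketches in two ways. Since row $v_*$ of $Y$ vanishes, that coordinate can be ignored in both.

First, pad each $Y_{V_i}$ with zeros and let
\[
Y'=\frac{1}{M\gamma^3}\sum_{i:\,v_*\in V_i}Y_{V_i}\succeq0.
\]
By \eqref{count}, $|Y'_{uv}-Y_{uv}|\le\delta y_uy_v$ for $u\ne v$, and $Y_{vv}\le Y'_{vv}\le2Y_{vv}/\gamma$. The diagonal of $R^2$ is nonnegative, so
\begin{equation}\label{Rsq}
\ip{R^2}{Y}\le\ip{R^2}{Y'}+\delta\,y^T|R|^2y\le\Bigl(\frac{2\|R\|^2}{\gamma}+\delta r^2\Bigr)\Tr Y=o(\Tr Y).
\end{equation}

Second, fix a vertex $u$ and let $a$ be row $u$ of $I-4R$. For each sketch $V_i$ containing $u$ and $v_*$, define a vector $a^i$ by
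\[
a^i_u=a_u,\qquad a^i_v=a_v/\gamma\ \text{ for }v\in V_i\setminus\{u\},\qquad a^i_v=0\ \text{ otherwise}.
\]
Sum the inequalities $(a^i)^TYa^i\ge0$ and divide by $M\gamma^{|\{u,v_*\}|}$. By \eqref{count} for $U=\{u,v_*,v,v'\}$, the term $a_va_{v'}Y_{vv'}$ receives the coefficient $1+\delta_U$, unless $v=v'\ne u$, in which case it receives $(1+\delta_U)/\gamma$. Therefore
\[
0\le a^TYa+\delta\Bigl(\sum_v|a_v|y_v\Bigr)^2+\frac{32}{\gamma}\sum_{v}R_{uv}^2Y_{vv}.
\]
Summing over $u$ and using $\sum_uR_{uv}^2\le\|R\|^2$, we obtain
\[
0\le\Tr Y-8\ip RY+16\ip{R^2}Y+\Bigl(\delta(1+4r)^2+\frac{32\|R\|^2}{\gamma}\Bigr)\Tr Y.
\]
By \eqref{small} and \eqref{Rsq}, $\ip RY\le(1/8+o(1))\Tr Y$, where the $o(1)$ does not depend on $X$. This proves \eqref{c2}, and Proposition \ref{criterion} shows that $X$ has a smaller value than $xx^T$.
\end{proof}

By Theorem \ref{main}, polynomially many uniform sketches must be nearly as large as the graph. Sketches that follow the edges can be much smaller.

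\begin{theorem}[Smallest sketches]\label{size}
Fix $\alpha>\beta>0$ and $\varepsilon\in(0,1)$, and let $G\sim\mathcal G(n;p,q)$.
\begin{itemize}
\item (I) With high probability, \eqref{coupled} is not exact for any family of sets of size at most $\theta^{-(1-\varepsilon)\ell}$, however many there are and however they are chosen.
\item (II) If $\sqrt\alpha-\sqrt\beta>\sqrt2$, a randomized polynomial-time procedure draws from $G$ at most $2n^4$ sets of size at most $\theta^{-(1+\varepsilon)\ell}$ for which \eqref{coupled} is exact with high probability.
\end{itemize}
\end{theorem}

\begin{proof}
Choose $\rho,\Lambda,L,h$ as in the previous proof, with $s=\ell$. Proposition \ref{fooling} shows that $X^{W_0}$ is $\lfloor\theta^{-(1-\varepsilon)\ell}\rfloor$-positive and has a larger value than $xx^T$. This proves (I).

For (II), let $b=\lfloor\theta^{-(1+\varepsilon)\ell}\rfloor-1$. For each vertex $u$, consider the distribution
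\[
\mu_u(v)=\frac1{h+2}\Bigl(\frac1n+\sum_{j=0}^hP^j_{uv}\Bigr).
\]
A draw from $\mu_u$ is either a uniform vertex or the end of a short random walk from $u$. For each $u$, take $n^2$ independent samples, each made of $b$ independent draws from $\mu_u$. The family consists of every sample with one vertex added, in all $n$ ways, together with all triples of vertices.

Let $B\in\mathcal B_h$. To a sample $v_1,\dots,v_b$ rooted at $u$, associate the vector
\[
\hat a=\frac1b\sum_{i=1}^b\frac{B_{uv_i}}{\mu_u(v_i)}\,e_{v_i},
\]
and let $\Sigma_B=n^{-2}\sum\hat a\hat a^T$, where the sum runs over all $n^3$ samples. Given $G$,
\[
\mathbb E\Sigma_B=\Bigl(1-\frac1b\Bigr)B^2+\frac1b\,\mathrm{diag}\Bigl(\sum_u\frac{B_{uv}^2}{\mu_u(v)}\Bigr)_{v\in V}.
\]
Lemma \ref{graph}(c) gives
\[
\sum_u\frac{B_{uv}^2}{\mu_u(v)}\le Ch^3\Lambda^{2h},\qquad\|\hat a\|\le\max_{u,v}\frac{|B_{uv}|}{\mu_u(v)}\le C^{h}=n^{o(1)}.
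\]
By independence, $\mathbb E\|\Sigma_B-\mathbb E\Sigma_B\|_F^2\le n^{-1+o(1)}$. So with high probability $\|\Sigma_B-\mathbb E\Sigma_B\|_F\le n^{-1/3}$ for all $B\in\mathcal B_h$.

Now let $X\ne xx^T$ be feasible. It is $3$-positive, so Proposition \ref{criterion} provides $v_*$ and $Y$. Every sample with $v_*$ added belongs to the family, and hence $\ip{\Sigma_B}Y\ge0$. By \eqref{two},
\[
\Bigl(1-\frac1b\Bigr)\ip{B^2}Y\ge-\Bigl(\frac{Ch^3\Lambda^{2h}}{b}+n^{-1/3}\Bigr)\Tr Y.
\]
Since $h^5\Lambda^{2h}=o(b)$, this gives \eqref{c1}. Finally,
\[
\|Q^{2h}\|_F\le\sqrt n\,(C/\log n)^h\le n^{-\varepsilon/4+o(1)},
\]
so \eqref{two} gives \eqref{c2}. By Proposition \ref{criterion}, $xx^T$ is the unique optimal solution.
\end{proof}

\end{document}
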